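# Resource Logics with a Budget for Information Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking resource logics under imperfect information and perfect recall is undecidable. It becomes decidable if every action consumes a resource that cannot be produced, but then all computations are finite. We show that it is enough to charge for *information reversals*, the publicly known steps at which the advantage in observation passes from one agent to another. With a finite budget of reversals, model checking RB±ATL is decidable on all finite models. Computations may be infinite, resource levels hidden, and production unbounded. We also prove a converse. Over a fixed architecture, which prescribes only costs and public changes of the observation relations, checking a coalition modality is decidable if and only if the resources bound the number of reversals. When reversals are the only bounded resource, model checking with $n$ agents and $k$ reversals is $((n-1)(k+1)+1)$-EXPTIME-complete, and decidability extends to all $\omega$-regular objectives.

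## 1 Introduction

Resource logics extend Alternating-time Temporal Logic (ATL) with actions that consume and produce resources. Under perfect information, model checking is undecidable for RAL [9]. It is decidable for RB±ATL [3], and is in fact 2EXPTIME-complete [1].

Under imperfect information and perfect recall, even ATL is undecidable [12, 21]. Alechina and Logan [2] recover decidability by assuming a *diminishing resource*, one that every action consumes and no action produces. Like the bounded strategies of Vester [25], this makes the strategy space finite. The assumption excludes a system that runs indefinitely on a renewable resource and draws only occasionally on one that cannot be replaced. For a single agent it is not needed: partial-observation energy games with a fixed initial credit are decidable [11] and Ackermann-complete [20].

Without resources, the usual remedy is to restrict information. Distributed synthesis is decidable when the agents are linearly ordered by what they observe [16, 21, 22], and for static architectures an ordering of this kind is necessary [13]. Berwanger, Mathew and van den Bogaard [8] let the order vary, provided that the agents' accumulated knowledge is linearly ordered again and again. Other results require recurring common knowledge of the state [7], or a bound on the number of private actions [4].

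In this paper we ask what has to diminish for model checking to be decidable. Consider two satellites, one of which faces a target and sees more than the other. Observing and acting use solar energy, while exchanging roles uses propellant. After a single exchange, each satellite may hold an arbitrarily long record that the other never learns, and the mission may go on forever. None of the restrictions above applies. The propellant bounds only the number of times that the informational advantage is reversed. We prove the following results about this number.

1. With a finite budget of reversals, model checking RB±ATL under imperfect information and perfect recall is decidable, for arbitrary coalitions and costs (Theorem 1). Models with a diminishing resource and linearly ordered coalitions are special cases.
2. Fix an architecture, that is, a graph of publicly known observation modes with costs on its edges, together with an endowment. Checking a modality over the models that run on it is decidable exactly when its affordable paths have boundedly many reversals (Theorem 2).
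3. If all other resource bounds are infinite, each reversal costs exactly $n-1$ exponentials for a coalition of $n$ agents (Theorem 3), and all $\omega$-regular objectives are decidable (Theorem 4).

The main difficulty is that the agents' knowledge is neither finite nor nested. Between two reversals, however, it is nested *relative to* the finitely many views held at the first of them. This gives a well-quasi-order for each phase, although the order depends on the preceding history.

Several ingredients are borrowed. Nested knowledge and the counters in the lower bound go back to Peterson and Reif [21], and homomorphisms between knowledge structures to [6]. Our algorithm approximates from two sides in the manner of [14]. Replacing private data by functions from that data to actions is standard in decentralised control [19]. The undecidability proof adapts the argument of [22]. Counting reversals is analogous to counting context switches in concurrent programs [23].

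Section 2 defines the logic and Section 3 gives the model-checking algorithm. Section 4 proves the converse. Section 5 treats the case in which only reversals are bounded.

## 2 RB±ATL$^{\mathrm{rev}}_{iR}$

Let $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, with $\infty+z=\infty$ for every integer $z$. Vectors are added and compared pointwise.

**Definition 1.** A *model* is a tuple $M=(Agt,Res,S,\Pi,\pi,Act,d,c,\delta,(\sim_a)_{a\in Agt})$, where:

- $Agt$, $Res$, $S$, $\Pi$ and $Act$ are finite sets of agents, resource types, states, propositions and actions, and $\pi:\Pi\to\wp(S)$;
- $\sim_a$ is an equivalence relation on $S$, and the class $[s]_a$ is the *observation* of $a$ in $s$;
- $d(s,a)$ is the non-empty set of actions available to $a$ in $s$, and depends only on $[s]_a$;
- $c(s,\alpha)\in\mathbb Z^{Res}$ is the effect of action $\alpha$ in $s$, with negative entries for consumption;
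- $\delta$ maps a state and an available action of each agent to the next state.

We assume nothing about the signs of costs. Costs may differ in indistinguishable states, so an agent need not know its own resources.

Fix a non-empty coalition $A$ and put $D=A\times Res$. A joint action $\sigma$ of $A$ in $s$ has a set $out(s,\sigma)$ of possible next states and an effect $c(s,\sigma)\in\mathbb Z^D$. It is *affordable* with resources $e\in\mathbb N_\infty^D$ if $e+c(s,\sigma)\ge0$, and it then leaves $e+c(s,\sigma)$. A *uniform strategy* gives each $a\in A$ an available action as a function of the sequence of its observations.

**Definition 2.** A *block* is a class of the least equivalence relation that contains $\sim_a$ for all $a\in A$. For a block $C$, let
$$lead(C)=\{(a,a')\in A^2\mid s\sim_{a'}s'\text{ and }s\not\sim_a s'\text{ for some }s,s'\in C\}.$$
A set of pairs is *conflicting* if it contains both $(a,a')$ and $(a',a)$ for some $a,a'$.

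Given a path $s_0s_1\dots$, put $E_0=\emptyset$, and let $C$ be the block of $s_{t+1}$. If $E_t\cup lead(C)$ is conflicting, the step into $s_{t+1}$ is a *reversal* and $E_{t+1}=\emptyset$. Otherwise $E_{t+1}=E_t\cup lead(C)$.

Thus $(a,a')\in lead(C)$ says that in $C$ agent $a$ can see something hidden from $a'$. Every observation determines its block, so all members of $A$ know when a reversal occurs. The stretches between reversals are called *phases*.

Call an interval of steps conflicting if the union of $lead(C)$ over the blocks it enters is conflicting. Every conflicting interval contains a reversal. Conversely, each reversal ends a conflicting interval that starts just after the previous reversal, or at the start of the path. This gives:

$(\ast)$ The number of reversals on a finite path is the largest number of pairwise disjoint conflicting intervals on it.

Formulas are given by
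$$\phi,\psi::=p\mid\neg\phi\mid\phi\vee\psi\mid\langle\!\langle A^{b,k}\rangle\!\rangle{\bigcirc}\phi\mid\langle\!\langle A^{b,k}\rangle\!\rangle\phi\,\mathcal U\,\psi\mid\langle\!\langle A^{b,k}\rangle\!\rangle\phi\,\mathcal R\,\psi\mid\langle\!\langle A^{b,k}\rangle\!\rangle\Box\phi,$$
where $b\in\mathbb N_\infty^D$ is a resource bound and $k\in\mathbb N_\infty$ is a reversal budget. In RB±ATL$^{\mathrm{rev}}_{iR}$ every $k$ is finite. In RB±ATL$_{iR}$ every $k$ is $\infty$.

As in [2], strategies are strongly uniform. A *computation* of a strategy from $s$ is an infinite path that follows the strategy and starts in some $s_0$ with $s_0\sim_a s$ for some $a\in A$. Its *live part* is its longest prefix, finite or infinite, that has at most $k$ reversals and whose steps are all affordable when starting with $b$.

We put $M,s\models\langle\!\langle A^{b,k}\rangle\!\rangle\theta$ if there is a uniform strategy such that the live part $\lambda$ of each of its computations from $s$ satisfies the following:

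- for $\theta={\bigcirc}\phi$, $\lambda$ has a second state, and $\phi$ holds there;
- for $\theta=\phi\,\mathcal U\,\psi$, $\psi$ holds at some point of $\lambda$ and $\phi$ holds at all earlier points;
- for $\theta=\phi\,\mathcal R\,\psi$, $\psi$ holds up to and including some point where $\phi$ holds, or throughout $\lambda$;
- for $\theta=\Box\phi$, $\lambda$ is infinite and $\phi$ holds throughout.

The remaining clauses are standard. On models with a diminishing resource, with $b$ finite and $k=\infty$, the first three clauses give the semantics of [2]. Exhausting a resource is one way to satisfy $\mathcal R$. We therefore also keep the operator $\Box$ of [3], which forbids exhaustion.

## 3 Model checking RB±ATL$^{\mathrm{rev}}_{iR}$

We label states with subformulas in order of increasing size. The Boolean cases are immediate, and $\bigcirc$ is decided by trying all uniform first moves. It remains to treat one modality with operator $\mathcal U$, $\mathcal R$ or $\Box$, given the truth sets $[\phi]$ and $[\psi]$ of its arguments.

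We may assume that every action is available everywhere: an unavailable action behaves like an available default fixed for the agent's observation. Define disjoint sets $G$ and $B$ as in the table. A computation is won if the first state of its live part that lies in $G\cup B$ is in $G$, and lost if that state is in $B$.

| Operator | $G$ | $B$ | If the live part avoids $G\cup B$ |
|---|---|---|---|
| $\mathcal U$ | $[\psi]$ | $S\setminus([\phi]\cup[\psi])$ | lost |
| $\mathcal R$ | $[\phi]\cap[\psi]$ | $S\setminus[\psi]$ | won |
| $\Box$ | $\emptyset$ | $S\setminus[\phi]$ | won iff it is infinite |

A *world* is a triple $(v;s;e)$, where $s\in S$, $e\in\mathbb N_\infty^D$, and $v=(v_a)_{a\in A}$ is a tuple of arbitrary names called *views*. A *position* is a finite set of worlds. A strategy from a position $P$ gives each $a$ an action as a function of its view and of its observations after the initial state. A *play* starts in any world of $P$, with the resources of that world, and follows the strategy.

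From now on, $E$ denotes a non-conflicting union of sets $lead(C)$, possibly empty. Let $Win(k,E)$ be the set of positions from which some strategy wins all plays, when the budget is $k$ and reversals are computed from $E_0=E$. The modality holds in $s$ exactly when $Win(k,\emptyset)$ contains
$$\{\,(([s']_a)_{a\in A};\,s';\,b)\mid s'\sim_a s\text{ for some }a\in A\,\}.$$
We let $Win(-1,\emptyset)$ contain all positions for $\mathcal R$, and only the empty position for $\mathcal U$ and $\Box$.

Given $(k,E)$, say that $P$ is *settled in $t$ steps* if:

- for $\mathcal U$, some strategy wins every play within its first $t$ steps;
- for $\mathcal R$ and $\Box$, every strategy loses some play within its first $t$ steps.

For $\Box$, such a loss includes having a live part of fewer than $t$ steps. Being settled in $t$ steps is decidable by finite search. By König's lemma, $P$ is settled in some number of steps iff $P\in Win(k,E)$ in the case of $\mathcal U$, and iff $P\notin Win(k,E)$ in the other two cases.

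A *decision* $f$ for $P$ assigns an action to each view of each agent, and so a joint action $f(v)$ to each world. It is *legal* if no world has its state in $B$ and, for $\mathcal U$ and $\Box$, $f(v)$ is affordable in every world whose state is outside $G$. For a block $C$, let $P[f,C]$ consist of the worlds
$$\big(((v_a,[s']_a))_{a\in A};\ s';\ e+c(s,f(v))\big)$$
such that $(v;s;e)\in P$, $s\notin G$, $f(v)$ is affordable with $e$, and $s'\in out(s,f(v))\cap C$.

Call $C$ *reversing for $E$* if $E\cup lead(C)$ is conflicting. Put $(k,E)\cdot C=(k-1,\emptyset)$ in that case, and $(k,E)\cdot C=(k,E\cup lead(C))$ otherwise.

**Lemma 1.** For $k\ge0$, $P\in Win(k,E)$ iff there is a legal decision $f$ such that $P[f,C]\in Win((k,E)\cdot C)$ for every block $C$.

*Proof.* Each agent observes the block entered at the first step. Hence a strategy from $P$ consists of a first decision $f$ and an independently chosen continuation for each block. Legality says that no play is lost at its initial state or by an unaffordable first action. The plays that are not already won continue as the plays from the positions $P[f,C]$. If $k=0$ and $C$ is reversing, their live parts end before $C$ is entered, and the definition of $Win(-1,\emptyset)$ gives their outcome. ∎

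Write $P\sqsubseteq P'$ if there are maps $h_a$, from the views of $a$ in $P'$ to its views in $P$, with the following property. For every $(v;s;e')\in P'$ there is $(h(v);s;e)\in P$ such that $e\le e'$ for $\mathcal U$ and $\Box$, and $e\ge e'$ for $\mathcal R$. This relation is reflexive and transitive.

**Lemma 2.** Let $P\sqsubseteq P'$ by means of $h$.

(i) If $P\in Win(k,E)$, then $P'\in Win(k,E)$. For $\mathcal U$, the number of steps needed does not increase.

(ii) If $f$ is legal for $P$, then $f\circ h$ is legal for $P'$, and $P[f,C]\sqsubseteq P'[f\circ h,C]$ for every $C$.

*Proof.* Let an agent with view $v_a$ act as it would with view $h_a(v_a)$. Every play from $P'$ then has the same states and actions as a play from $P$. Its live part is at least as long for $\mathcal U$ and $\Box$, and at most as long for $\mathcal R$. This proves (i). The same comparison for a single step, with the maps $(v_a,o)\mapsto(h_a(v_a),o)$, proves (ii). ∎

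We now describe the positions that arise within one phase. Put $a\preceq_E a'$ if $(a,a')\notin E$. This means that ${\sim_{a'}}\subseteq{\sim_a}$ on every block contributing to $E$. So $\preceq_E$ is a preorder, and it is total because $E$ is not conflicting. Let $A_1,\dots,A_m$ be its equivalence classes, from the least to the best informed.

Fix a finite set $V$ of tuples of views. An *$(E,V)$-tree* $K$ is a finite rooted tree with levels $1,\dots,m+1$ and its root on level 1. Only the nodes on level $m+1$ are called leaves, and they carry labels from $V\times S\times\mathbb N_\infty^D$. The position $pos(K)$ has one world for each leaf. If the leaf has label $(v;s;e)$ and ancestors $x_1,\dots,x_m$, this world has state $s$ and resources $e$, and the view of $a\in A_i$ is $(v_a,x_i)$.

The first component of a view records what the agent knew when the phase began, and is unrestricted. The second records what it has learned since, and these components are nested.

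**Lemma 3.** Let $K$ be an $(E,V)$-tree and $f$ a legal decision for $pos(K)$. Suppose that $E'=E\cup lead(C)$ is not conflicting. Then one can compute an $(E',V)$-tree $K[f,C]$ whose position is $pos(K)[f,C]$, up to renaming views.

*Proof.* Since ${\preceq_{E'}}\subseteq{\preceq_E}$, each class $A'_j$ of $\preceq_{E'}$ lies in a class $A_{i(j)}$ of $\preceq_E$. The map $j\mapsto i(j)$ is non-decreasing and onto. On $C$, the agents of $A'_j$ have the same observations, and these refine the observations of $A'_{j-1}$.

The nodes on level $j$ are the pairs $(x,o)$, where $x$ is on level $i(j)$ of $K$ and $o\subseteq C$ is an observation of $A'_j$. The parent of $(x,o)$ is $(x',o')$, where $x'$ is the node on level $i(j-1)$ of the branch to $x$, and $o'$ is the observation of $A'_{j-1}$ containing $o$. The coarsest relation has $C$ as a single class, so there is one root.

Suppose a leaf $(v;s;e)$ of $K$, with parent $x$, gives rise to a world of $pos(K)[f,C]$ with state $s'$ and resources $e'$. We put a leaf $(v;s';e')$ under the node $(x,o)$ on the last inner level for which $s'\in o$. The required renaming is $((v_a,x),o)\mapsto(v_a,(x,o))$. ∎

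Order labels by $(v;s;e)\le(v';s';e')$ iff $v=v'$, $s=s'$ and $e\le e'$. Extend this to nodes on the same level, and so to trees, in two ways:

- $x\le^{S}x'$ if for every child $y'$ of $x'$ there is a child $y$ of $x$ with $y\le^S y'$;
- $x\le^{H}x'$ if for every child $y$ of $x$ there is a child $y'$ of $x'$ with $y\le^H y'$.

We use the following facts about better-quasi-orders (bqos) [17, 18]. Finite quasi-orders and well-orders are bqos. Finite products of bqos are bqos, and so is the power set of a bqo under either of the two liftings above. Every bqo is a well-quasi-order. Hence, for fixed $E$ and $V$ and under either order, each upward closed set of trees is the upward closure of finitely many trees.

Choosing the witnessing children from the root downwards gives a map on nodes that preserves parents. Therefore $K\le^S K'$ implies $pos(K)\sqsubseteq pos(K')$ for $\mathcal U$ and $\Box$. Likewise, $K\le^H K'$ implies $pos(K')\sqsubseteq pos(K)$ for $\mathcal R$.

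To *reduce* a tree, delete duplicate sibling subtrees from the leaves upwards. The result is equivalent to the original under both orders. For $T\in\mathbb N$, obtain $rnd_T(K)$ by replacing every finite resource entry greater than $T$ and then reducing. The replacement is $\infty$ for $\mathcal U$ and $\mathcal R$, and $T$ for $\Box$. Thus
$$pos(K)\sqsubseteq pos(rnd_T(K))\ \text{ for }\mathcal U,\qquad pos(rnd_T(K))\sqsubseteq pos(K)\ \text{ for }\mathcal R\text{ and }\Box.\tag{1}$$

**Lemma 4.** For all $k$ and $V$ there is a $T_0$ such that, for every $T\ge T_0$, every $E$ and every $(E,V)$-tree $K$,
$$pos(K)\in Win(k,E)\iff pos(rnd_T(K))\in Win(k,E).$$

*Proof.* There are finitely many $E$, so fix one. For $\mathcal U$ and $\Box$, let $X$ be the set of trees whose positions are in $Win(k,E)$, ordered by $\le^S$. For $\mathcal R$, let $X$ be the set of trees whose positions are not in $Win(k,E)$, ordered by $\le^H$. By Lemma 2, $X$ is upward closed, so it has finitely many generators.

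For $\mathcal U$ and $\mathcal R$, the generators can be chosen without the entry $\infty$. Indeed, the position of a generator is settled in some number $t$ of steps. Replace $\infty$ by $t$ times the largest consumption in $M$. This does not change which actions are affordable in the first $t$ steps. The new tree is therefore in $X$, and it lies below the old one.

Let $T_0$ bound all finite entries of the generators, and let $T\ge T_0$. For any entry $q$ of a generator and any $q'\in\mathbb N_\infty$, rounding $q'$ does not change the truth of $q\le q'$. For $\Box$ this includes $q=\infty$, since finite entries stay finite. By induction from the leaves, $K$ lies above a given generator iff $rnd_T(K)$ does. ∎

Lemma 4 gives no value for $T_0$. The algorithm will not need one, because by (1) the direction of the rounding error is known.

Given $P$ and $k\ge0$, let $V$ be the set of tuples of views occurring in $P$. Let $K_P$ be the $(\emptyset,V)$-tree consisting of a root with the worlds of $P$ as leaves, so that $pos(K_P)$ is a renaming of $P$. We define a perfect-information game $\Gamma_T(P,k)$ between the coalition and an opponent.

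- The states are the pairs $(E,K)$, where $K$ is an $(E,V)$-tree with $rnd_T(K)=K$, taken up to isomorphism. There are finitely many. The initial state is $(\emptyset,rnd_T(K_P))$.
- In $(E,K)$ the coalition chooses a legal decision $f$ such that $pos(K)[f,C]\in Win(k-1,\emptyset)$ for every $C$ that is reversing for $E$.
- The opponent chooses a block $C$ that is not reversing. The next state is $(E\cup lead(C),\,rnd_T(K[f,C]))$.
- A player who cannot move loses, and the coalition wins on reaching a tree without leaves. Other infinite plays are lost by the coalition for $\mathcal U$, and won for $\mathcal R$ and $\Box$.

This is a finite reachability or safety game. It can be built and solved once $Win(k-1,\emptyset)$ is decidable.

**Algorithm 1.** Deciding $P\in Win(k,\emptyset)$

```
1  function WIN(P, k)
2    if k = −1 then return (the operator is R, or P is empty)
3    for T = 0, 1, 2, ... do
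4      if P is settled in T steps for (k, ∅) then
5        return (the operator is U)
6      build Γ_T(P, k), calling WIN(·, k−1) for reversing blocks
7      if the operator is U and the coalition loses Γ_T(P, k) then
8        return false
9      if the operator is not U and the coalition wins Γ_T(P, k) then
10       return true
```

In the next two lemmas, $k\ge0$ and we assume that WIN$(\cdot,k-1)$ decides $Win(k-1,\emptyset)$ on all positions.

**Lemma 5.** WIN$(P,k)$ terminates.

*Proof.* Each iteration terminates. If $P$ is settled in some number of steps, the loop stops at line 5 at the latest. Suppose it is not, and take $T\ge T_0$ as in Lemma 4. Call a state $(E,K)$ *good* if $pos(K)\in Win(k,E)$.

For $\mathcal U$, we have $P\notin Win(k,\emptyset)$, so the initial state is not good by Lemma 4. Every state from which the coalition wins $\Gamma_T$ is good, by induction on the number of moves it needs. This is clear for trees without leaves. Otherwise the coalition has a decision all of whose rounded successors are good. The unrounded successors are then winning by Lemma 4, and Lemma 1 applies. So the coalition loses $\Gamma_T$, and the test on line 7 succeeds.

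For $\mathcal R$ and $\Box$, we have $P\in Win(k,\emptyset)$, so the initial state is good. By Lemmas 1 and 4, in every good state the coalition has a move that leads only to good states. So the test on line 9 succeeds. ∎

**Lemma 6.** WIN$(P,k)$ returns the correct answer.

*Proof.* Line 5 is correct by the definition of being settled.

For line 8, we show that if $pos(K)$ can be won within $t$ steps for $(k,E)$, then the coalition wins $\Gamma_T$ from $(E,rnd_T(K))$, for every $T$. By (1) and Lemma 2, the rounded position can also be won within $t$ steps. If $t=0$, all its states are in $G$, so any decision is legal and has only empty successors. If $t>0$, the first decision of such a strategy is a permitted move. Its successors in non-reversing blocks can be won within $t-1$ steps, and induction on $t$ applies. Hence losing $\Gamma_T$ implies $P\notin Win(k,\emptyset)$.

For line 10, let $Z$ be the set of pairs $(E,P')$ such that $pos(K)\sqsubseteq P'$ for some state $(E,K)$ from which the coalition wins $\Gamma_T$. By (1), $(\emptyset,P)\in Z$. By (1) and Lemma 2, every $(E,P')\in Z$ has a legal decision $f$ such that

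- $P'[f,C]\in Win(k-1,\emptyset)$ if $C$ is reversing for $E$, and
- $(E\cup lead(C),P'[f,C])\in Z$ otherwise.

Fix one such decision for each pair. The agents follow these decisions until the first reversal, and then follow a winning strategy from the position reached. They can do so because the current pair depends only on the sequence of blocks, and each agent can compute its own view. All the decisions are legal, so no play is lost before its first reversal, and none is lost afterwards. ∎

**Theorem 1.** The model-checking problem for RB±ATL$^{\mathrm{rev}}_{iR}$ is decidable.

*Proof.* By induction on $k$, Lemmas 5 and 6 show that Algorithm 1 decides $Win(k,\emptyset)$. This completes the labelling procedure. ∎

Call an instance $(M,\phi)$ of RB±ATL$_{iR}$ *reversal-bounded* if, for each $A$ and $b$ occurring together in $\phi$, the finite paths that $A$ can afford from $b$ have a bounded number of reversals.

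**Corollary 1.** It is decidable whether an instance of RB±ATL$_{iR}$ is reversal-bounded, and model checking is decidable on such instances.

*Proof.* Form a vector addition system with control states $(s,E)$. It has one counter for each finite entry of $b$, and one that counts reversals. The Karp–Miller tree [15] shows whether the last counter is bounded and, if so, gives a bound $k$. Replacing the budget $\infty$ by $k$ changes no live part. ∎

Instances with a diminishing resource and finite bounds are reversal-bounded, because their affordable paths have bounded length. A coalition with linearly ordered relations has no reversals. For the satellites of Section 1, every conflicting interval contains an exchange of roles, so by $(\ast)$ the propellant bounds the reversals.

## 4 RB±ATL$_{iR}$ over a fixed architecture

We now show that no weaker assumption suffices, if the assumption may refer only to costs and to the observation relations in each block.

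**Definition 3.** An *architecture* $\mathcal A$ for $A$ and $Res$ consists of:

- a finite set $W$ with equivalence relations $(\sim_a)_{a\in A}$, whose blocks and sets $lead(C)$ are defined as before;
- a finite set of edges $(C,z,C')$ between blocks, with $z\in\mathbb Z^D$, such that every block has an outgoing edge;
- an initial block $\{w_0\}$ with no incoming edges, and an endowment $b\in\mathbb N_\infty^D$.

A model $M$ with state $s_0$ *runs on* $\mathcal A$ if there is a map $g:S\to W$ with $g(s_0)=w_0$ that satisfies two conditions. First, $s\sim_a s'$ iff $g(s)\sim_a g(s')$, for all $a\in A$. Second, if $s'\in out(s,\sigma)$, then an edge labelled $c(s,\sigma)$ leads from the block of $g(s)$ to the block of $g(s')$.

The problem $MC(\mathcal A)$ asks whether $M,s_0\models\langle\!\langle A^{b,\infty}\rangle\!\rangle\theta$, where $(M,s_0)$ runs on $\mathcal A$ and $\theta$ is one temporal operator applied to Boolean formulas. Call $\mathcal A$ *reversal-bounded* if its paths from $\{w_0\}$ that are affordable from $b$ have a bounded number of reversals. This is decidable as in Corollary 1.

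**Lemma 7.** If $\mathcal A$ is not reversal-bounded, then $MC(\mathcal A)$ is undecidable, even for $\theta=\bot\,\mathcal R\,\mathit{safe}$.

*Proof.* For agents $a,a'$, divide a path into *rounds* as follows. A round waits for a step into a block whose lead contains $(a,a')$, called its $a$-step. It then waits for a later step into a block whose lead contains $(a',a)$, called its $a'$-step, and ends there. By $(\ast)$ and the pigeonhole principle, we can fix $a,a'$ so that affordable paths have arbitrarily many rounds.

We reduce from the problem of whether a finite set of Wang tiles can tile the plane, which is undecidable [5]. The model has one additional agent, the environment. A state consists of an element $w\in W$, an edge leaving the block of $w$, and finite control data. The map $g$ returns $w$. Each agent has its own copy of the actions, and all its actions in that state have the effect that the edge prescribes for it. The next state lies over the target of the edge, and the environment chooses the following edge. The only states over $w_0$ are those with initial control data, and $s_0$ is any one of them.

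At an $a$-step the environment sends a bit to $a$. It does so by choosing between two fixed elements of the block that $a$ distinguishes and $a'$ does not. At an $a'$-step it sends a bit to $a'$ in the same way. At every other step the model uses a fixed element of the block. The control allows at most one round $i$ in which $a$ receives 1. If there is such a round, $a'$ receives 1 just once, in round $j=i$ or $j=i+1$. Otherwise $a'$ receives only 0.

The actions of $a$ and $a'$ immediately after each round name tiles. The control checks the following:

- for $r\ge i$, the tile of $a$ after round $r+1$ fits above its tile after round $r$;
- if $j=i$, the two tiles are equal after each round $r\ge j$;
- if $j=i+1$, the tile of $a'$ fits to the right of the tile of $a$ after each round $r\ge j$.

A violation makes *safe* false in the next state. The checks need only finite memory, and the model runs on $\mathcal A$.

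Suppose $\tau$ tiles the plane. Both agents can count rounds, since they observe blocks. They win by playing $\tau(i,r)$ and $\tau(j,r)$, respectively, once they have received 1.

Conversely, take a winning strategy and an affordable path with $N+1$ rounds. Along this path the observations of $a$ depend only on $i$, and those of $a'$ only on $j$. Write $\tau(i,r)$ and $\tau'(j,r)$ for their tiles. All checks up to round $N$ fall within the live part. The second check gives $\tau=\tau'$ on $\{(i,r)\mid1\le i\le r\le N\}$, and the other two show that $\tau$ tiles this triangle. Since $N$ is arbitrary, all finite squares can be tiled, and by compactness so can the plane. ∎

**Theorem 2.** For every architecture $\mathcal A$, the problem $MC(\mathcal A)$ is decidable if and only if $\mathcal A$ is reversal-bounded.

*Proof.* One direction is Lemma 7. For the other, suppose the affordable paths of $\mathcal A$ have at most $k$ reversals. The map $g$ sends each block of $M$ into a block of $\mathcal A$ with at least the same leads. It sends live parts from $s_0$ to affordable paths from $\{w_0\}$. By $(\ast)$, these live parts have at most $k$ reversals, so Theorem 1 applies. ∎

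If every entry of $b$ is $\infty$, the criterion has a simple form. In each reachable strongly connected component that contains an edge, a single linear order of the agents must order their relations by inclusion on all its blocks. Different components may use different orders. For one recurring block, this is the familiar condition that there be no information fork [13].

## 5 ATL$^{\mathrm{rev}}_{iR}$

Let ATL$^{\mathrm{rev}}_{iR}$ be the fragment of RB±ATL$^{\mathrm{rev}}_{iR}$ in which every entry of every resource bound is $\infty$. Fix $n\ge1$ and $k\ge0$, and put $L=(n-1)(k+1)$. Write $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

**Lemma 8.** For coalitions of at most $n$ agents and budgets at most $k$, model checking ATL$^{\mathrm{rev}}_{iR}$ is in $(L+1)$-EXPTIME.

*Proof.* Only trees whose entries are all $\infty$ occur. On these, rounding is just reduction, so the conclusion of Lemma 4 holds with $T_0=0$. The proofs of Lemmas 5 and 6 then show that the coalition wins $\Gamma_0(P,k)$ iff $P\in Win(k,\emptyset)$.

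If $P$ has $x$ worlds, the trees of $\Gamma_0(P,k)$ use at most $y=x|S|$ labels. A reduced tree with at most $n$ inner levels has $O(\prod_{i<n}\exp_i(y))$ nodes, which is at most $\exp_{n-1}(\mathrm{poly}(y))$. A position passed to a recursive call has at most $|S|$ times as many worlds.

There are $k+1$ nested levels of games. So all trees and positions have size at most $X=\exp_L(\mathrm{poly}(|M|))$. Each game has $2^{\mathrm{poly}(X)}$ states, moves and recursive calls, and is solved in time polynomial in its size. As $k$ is fixed, the total time is $2^{\mathrm{poly}(X)}$. ∎

For the lower bound we use the counters of [21], in which each counter checks an exponentially longer one. The additional observation is that a counter can be started in an early phase and left running. Its starting time need only be hidden from the owner of the next counter, so the same agents can be used again after each reversal.

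**Lemma 9.** Model checking $\langle\!\langle A^{\infty,k}\rangle\!\rangle\Box\,\mathit{safe}$ with $|A|=n$ is $(L+1)$-EXPTIME-hard.

*Proof.* By [10], it suffices to simulate an alternating Turing machine that works in space $\exp_L(m)$. Here $m\ge2$ is polynomial in the input length and exceeds it. We assume that branching is binary, that every branch halts, and that halting configurations repeat forever. Put $N_0=m$ and $N_\ell=N_{\ell-1}2^{N_{\ell-1}}$.

*Counters.* Let $Count_N$ be the infinite word that lists the $N$-bit numerals $0,1,\dots,2^N-1,0,1,\dots$, least significant bit first. The first letter of each numeral is underlined. The first letter of each numeral 0 also carries a *tick*, so ticks occur at the multiples of $N2^N$.

Consider a word in which the positions $r,r+N,r+2N,\dots$ are *marked*, for some $r<N$. An automaton of constant size can monitor these conditions:

- (a) Position 0 is underlined and ticked, and the first numeral contains only zeros. A later position is ticked iff it is underlined and the preceding numeral contains only ones.
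- (b) If position 0 is marked, the underlined positions are exactly the marked ones.
- (c) For consecutive marked positions $u<u'$, the bits at $u$ and $u'$ differ iff all bits before $u$ in its numeral are 1.

A word passes for every $r<N$ iff it is $Count_N$. Indeed, (b) fixes the length of the numerals, and (c) then enforces the increments.

*Configurations.* Another monitor checks a list of machine configurations of length $N$, each with its first cell underlined. The cell under the head also carries a bit that selects the next transition. The monitor checks (b), the initial configuration, and the absence of rejecting states. In a universal state it requires the selecting bit to equal a public bit supplied at that step. For consecutive marks $u<u'$, it checks that the content of $u'$, apart from its selecting bit, follows from the contents of $u$ and its neighbours. This monitor has polynomial size.

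*The model.* Let $A=\{1,\dots,n\}$, and let $h_1,\dots,h_{L+1}$ be the zigzag
$$n,\ n-1,\ \dots,\ 1,\ 2,\ \dots,\ n,\ n-1,\ \dots,$$
which has $k+1$ sweeps of $n-1$ steps each. All agents distinguish the initial state from every other state. On leaving it, the environment secretly chooses a residue modulo $m$. We say that *track 0* ticks at the times with that residue.

The play then passes through publicly visible epochs $1,\dots,L+1$. The environment chooses their lengths, and the last one is infinite. In epoch $\ell\le L$ it gives one *signal*, at a time of its choice, before moving on. If $h_{\ell+1}<h_\ell$, the signal is seen by the agents $a\ge h_\ell$. Otherwise it is seen by the agents $a\le h_\ell$. In both cases $h_\ell$ sees it and $h_{\ell+1}$ does not. In the last epoch the environment announces a public bit at every step. The agents observe nothing else.

An action of agent $a$ supplies one letter for each track $\ell$ with $h_\ell=a$. Track $\ell\le L$ starts at signal $\ell$, and track $L+1$ starts with the last epoch. The marks on track $\ell$ are the simultaneous ticks of track $\ell-1$. Tracks $1,\dots,L$ are read by counter monitors, and track $L+1$ by the configuration monitor. The proposition *safe* holds while no monitor has failed.

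For fixed $n$ and $k$ the model has polynomial size. Within the epochs of one sweep, all leads point in the same direction, and the last epoch has no leads. Every conflicting interval therefore crosses a boundary between sweeps. By $(\ast)$, there are at most $k$ reversals.

*Correctness.* Suppose the machine accepts. Let $h_\ell$ write $Count_{N_{\ell-1}}$ on track $\ell$ for $\ell\le L$. Let $h_{L+1}$ write configurations of length $N_L$, following an accepting strategy. Every track starts after the previous one, so its marks have the required form, and no monitor fails.

Conversely, fix a winning strategy. Consider the plays in which each epoch $\ell\le L$ lasts exactly $N_\ell$ steps. We show by induction on $\ell\le L$ that, in all of them, track $\ell$ is $Count_{N_{\ell-1}}$.

Fix such a play. Vary the time of signal $\ell-1$, or the secret residue if $\ell=1$, and keep the other choices of the environment unchanged. The observations of $h_\ell$ do not change, so track $\ell$ does not change. Track $\ell-1$ ticks with period $N_{\ell-1}$ in each of these plays, so the marks range over all residues modulo $N_{\ell-1}$. The monitor never fails, which proves the claim.

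The same argument shows that, for every sequence of public bits, track $L+1$ is a non-rejecting run of the machine. The environment controls the universal choices by holding the public bit constant during each configuration. Hence the machine accepts. ∎

**Theorem 3.** For all $n\ge1$ and $k\ge0$, model checking ATL$^{\mathrm{rev}}_{iR}$ with coalitions of at most $n$ agents and budgets at most $k$ is $((n-1)(k+1)+1)$-EXPTIME-complete. If $k$ is part of the input, the problem is TOWER-complete, in the sense of [24], for every $n\ge2$.

*Proof.* The first statement follows from Lemmas 8 and 9. For the second, the algorithm of Lemma 8 runs within a tower of exponentials whose height is elementary in the input size. The reduction of Lemma 9 is elementary in $k$ and $m$, and $L\ge k+1$. ∎

Finally we consider richer objectives. We use the classical theorem that one can decide whether a team has a winning uniform strategy in a finite game with an $\omega$-regular objective, if its observation relations are linearly ordered by inclusion [16, 22]. It is stated in this form as Theorem 2 of [8].

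**Theorem 4.** Given $M$, $s$, $A$, $k\in\mathbb N$ and an $\omega$-regular set $O\subseteq S^\omega$, it is decidable whether $A$ has a uniform strategy all of whose computations from $s$ lie in $O$ and have at most $k$ reversals. Costs are ignored here.

*Proof.* Take the product of $M$ with a deterministic parity automaton for $O$, and hide the automaton's state from all agents. This does not change the leads. We may therefore work with a parity condition on states, and with worlds $(v;s)$ that carry no resources.

Define $Win(k,E)$ for this objective, counting a play with more than $k$ reversals as lost, and put $Win(-1,\emptyset)=\{\emptyset\}$. Lemma 2(i) holds with the same proof. We decide $P\in Win(k,E)$ by induction on $k$ and, for fixed $k$, by downward induction on $|E|$.

Number the agents so that $1\preceq_E\dots\preceq_E n$, and let $V$ be the set of tuples of views in $P$. Call $C$ an *exit* if $lead(C)\not\subseteq E$. For an exit $C$, the set $Win((k,E)\cdot C)$ is decidable by the induction hypothesis.

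We build a finite game $H$. The environment secretly picks a world $(v;s)\in P$. At each step, agent $i$ plays a function from its views in $P$ to actions, and this function is applied to $v_i$. As long as no exit is entered, agent $i$ receives its usual observations, but it is not told $v_i$. A play that never enters an exit is won if it satisfies the parity condition.

When the play enters a state $s'$ in an exit $C$, every agent observes only $C$. Agent $i$ then declares an element $Z_i$ of the $(n+1-i)$-fold power set of $V\times S$, and the game ends. Let $Q(Z_1)$ be the position with one world for each chain $Z_1\ni Y_2\ni\dots\ni Y_n\ni(u,s'')$. This world has state $s''$, and the view of $i$ is $(u_i,[s'']_i,Z_1,Y_2,\dots,Y_i)$. The team wins if
$$Z_1\ni Z_2\ni\dots\ni Z_n\ni(v,s')\quad\text{and}\quad Q(Z_1)\in Win((k,E)\cdot C).$$
The observation relations of $H$ are linearly ordered, so $H$ can be solved. It remains to show that the team wins $H$ iff $P\in Win(k,E)$.

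Suppose the team wins $H$. From $P$, each agent follows its strategy for $H$ and applies the chosen functions to its view. At an exit, agent $i$ can compute $Z_1,\dots,Z_i$, because its observations in $H$ determine those of the agents before it. So it knows both $Q(Z_1)$ and its own view there. The agents continue with a winning strategy fixed for $Q(Z_1)$. The parity condition ignores finite prefixes, so they win.

Conversely, let $F$ be winning from $P$. In $H$, agent $i$ plays the function that maps each of its views to the action $F$ prescribes for that view. Fix a sequence of blocks that ends with its first exit $C$, and consider the plays with this sequence. The agents' observation histories in $H$ form a tree, with those of agent $i$ on level $i$ and the final pairs $(v,s')$ as leaves. Agent 1 observes only the blocks, so there is a single root.

Assign to each leaf its label, and to each other node the set of values of its children. Agent $i$ declares the value of its own node, so the declarations form a chain as required. Let $P'$ be the position that $F$ reaches along this sequence of blocks. In $P'$, the view of $i$ consists of $v_i$, its node, and $[s']_i$. Since $F$ is winning, $P'\in Win((k,E)\cdot C)$.

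Working from the root, choose for each chain $Z_1\ni Y_2\ni\dots\ni Y_i$ a node with value $Y_i$ that is a child of the node chosen for the shorter chain. These choices show that $P'\sqsubseteq Q(Z_1)$. Hence $Q(Z_1)$ is winning, and the team wins $H$. ∎

It follows that, for architectures with infinite endowments, the dichotomy of Theorem 2 holds for arbitrary $\omega$-regular objectives. Finite bounds on resources that are never produced can be included in $O$.

Unbounded production cannot be added to Theorem 4, even for one agent. Let the agent collect energy for as long as it wishes, require it eventually to enter a given partial-observation energy game, and require all its steps to be affordable. This expresses the unknown initial credit problem, which is undecidable [11].

## 6 Conclusion

Model checking RB±ATL under imperfect information and perfect recall stays decidable when the diminishing resource is charged only for information reversals. For the architectures of Definition 3, a bound on reversals is also necessary. This converse concerns classes of models, and a model with unboundedly many reversals may still fall into a decidable class for other reasons, such as those in [7, 8].

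We determined the exact complexity when reversals are the only bounded resource. With production, the problem is Ackermann-hard already for one agent [20], and our proof of Theorem 1 gives no explicit upper bound.
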